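\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathop{C\ell}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\free}{\texttt{FREE}}
\newcommand{\stuck}{\texttt{STUCK}}
\newcommand{\mixed}{\texttt{MIXED}}
\newcommand{\tame}{\texttt{TAME}}
\newcommand{\nopath}{\texttt{NO-PATH}}

\title{Any Resolution Constant for Soft Subdivision Search,\\
and a Smaller Subdivision for the Delta Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Any Resolution Constant for Soft Subdivision Search}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study certified path planning by Soft Subdivision Search (SSS). The Fundamental Theorem of Zhang, Chiang and Yap derives, from five axioms, a resolution constant $K=L_0C_0D_0\sigma$. For their Delta robot, a triangle moving in space with six degrees of freedom, it gives $K\approx 18.3$ and no bound on the running time.

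We strengthen both the theorem and its application.
(1) Four of the five axioms, if they hold for all polyhedral obstacle sets, give \emph{every} constant $K>1$. The translational axiom is not needed, and the clearance guarantee holds along the whole output path.
(2) For the Delta robot in a closed room of fixed size, and any fixed $K>1$, we give an explicit planner that uses $O(\eps^{-9/2}\log^{1/2}(1/\eps))$ boxes at resolution $\eps$, whatever the obstacles. Amid $n$ triangles it performs $O(n\eps^{-2}+\eps^{-9/2}\log^{5/2}(1/\eps))$ arithmetic operations on rational numbers.
(3) The earlier planner needs $\Omega(\eps^{-6})$ boxes in the worst case, under every search strategy.
(4) The free space can have $\Omega(\eps^{-4})$ components that each contain a configuration of clearance $\eps$. So the exponent $9/2$ is within $1/2$ of the best possible for a subdivision that records connectivity.
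\end{abstract}

\section{Introduction}

A path planner must move a robot from a start to a goal without touching any obstacle, or report that this cannot be done. The second task is the harder one to certify. Exact algorithms \cite{ss2,canny} do it by computing with algebraic numbers. \textbf{Soft Subdivision Search} (SSS) \cite{wcy,sss2} avoids them by accepting a resolution $\eps>0$ and allowing either answer when the best clearance is close to $\eps$.

The \textbf{clearance} $\Cl(\gamma)$ of a configuration $\gamma$ is the distance from the placed robot to the obstacle set $\Omega$. The clearance of a path is the least clearance along it. A planner is \textbf{resolution exact} with constant $K>1$ if it halts, finds a path whenever one of clearance greater than $K\eps$ exists, and answers \nopath\ whenever none of clearance $\eps/K$ exists.

Zhang, Chiang and Yap \cite{zcy} proved a Fundamental Theorem for SSS. Under axioms (A0)--(A4), a $\sigma$-effective classifier yields a resolution exact planner with $K=L_0C_0D_0\sigma$, where $L_0,C_0,D_0$ are constants of the axioms. Their \nopath\ condition refers to \emph{essential} clearance, which ignores an initial and a final piece of the path. They applied the theorem to the \textbf{Delta robot}, a right isosceles triangle $\mathcal{AOB}$ with unit legs and configuration space $SE(3)$, and obtained $K=4\sqrt6+6\sqrt2$.

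We work with a more demanding specification.

\begin{definition}
Let $0\le a<b$ be rational. A planner is \textbf{$(a,b)$-exact} if it halts and satisfies:\\
\textbf{(Path)} if some path from the start $\alpha$ to the goal $\beta$ has clearance $>b$, it returns a path;\\
\textbf{(Safe)} every path that it returns has clearance $>a$.
\end{definition}

An $(\eps,K\eps)$-exact planner is resolution exact with constant $K$. We write $\delta=b-a$ for the \textbf{gap}.

\subsection{What Does a Small Gap Cost?}

Theorem~\ref{thm:fund} shows that axioms (A0)--(A3) allow any positive gap. Its proof is short. The substantial question is the cost. A uniform grid in $SE(3)$ has about $\delta^{-6}$ boxes, and we show that adaptive subdivision as in \cite{zcy} is no better in the worst case. Our main result, Theorem~\ref{thm:delta}, lowers the exponent to $9/2$ for the following problem.

\begin{center}
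\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Delta Robot in a Room}\\
\textbf{Input:} an integer $L\ge1$; a union $\Omega\subseteq[-L,L]^3$ of $n$ closed, possibly degenerate, triangles that includes the boundary of this cube; configurations $\alpha,\beta$ inside the cube; and $0\le a<b\le a+1$. All data are rational.\\
\textbf{Output:} a path from $\alpha$ to $\beta$, or \nopath, subject to (Path) and (Safe).
\end{minipage}}
\end{center}

Solid obstacles are represented by their boundaries, and no general position is assumed. Here the walls confine the robot, whereas \cite{zcy} confines it to a box $B_0$ of configurations. Theorem~\ref{thm:fund} allows such a box, but Theorem~\ref{thm:delta} does not. For fixed $L$ and $K$, the two Delta planners compare as follows.

\begin{center}
\begin{tabular}{l|l|l}
 & Planner of \cite{zcy} & This paper\\\hline
Resolution constant & $4\sqrt6+6\sqrt2$ & any $K>1$\\
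Clearance guarantee & essential & whole path\\
Boxes, worst case & $\Omega(\eps^{-6})$ (Theorem~\ref{thm:lower}) & $O(\eps^{-9/2}\log^{1/2}(1/\eps))$\\
Box predicate & cones and balls vs.\ features & polygons vs.\ points
\end{tabular}
\end{center}

\subsection{Challenges in Beating the Grid}

\begin{enumerate}
\item[(C1)] \emph{Stopping at boxes that meet obstacles.} With the usual labels \free, \stuck\ and \mixed, the boundary of the free space is refined to full resolution. We add a label \tame\ for boxes whose free configurations are known to be mutually reachable. A triangle with room beside one edge can slide toward that edge, and so move away from the obstacles at the other two.
\item[(C2)] \emph{Flatness.} The robot has no thickness, so obstacles may press on both of its sides. We fix its plane to accuracy $O(\delta)$ and subdivide only the three in-plane parameters. This leaves $O(\delta^{-3})$ planar problems, which must be glued together.
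\item[(C3)] \emph{Counting.} Refinement continues only where all three edges are near obstacles. We prove that in a plane these placements have covering number $r^{-3/2}$ at scale $r$, up to a logarithm, for \emph{every} obstacle set.
\item[(C4)] \emph{Reading the obstacles.} Scanning all $\delta^{-2}$ pixels of every plane would already cost $\delta^{-5}$. Instead, the planes share $O(\delta^{-1})$ viewpoints, and each plane reads $O(\delta^{-1})$ points visible from its viewpoint.
\end{enumerate}

\subsection{Literature Review}

Resolution exactness and soft predicates are due to Wang, Chiang and Yap \cite{wcy}, and the axioms originate in \cite{sss2}. Spatial rods and rings were treated in \cite{rodring}. The closest work is \cite{zcy}; see also Zhang's thesis \cite{thesis}. Yap and Zhang \cite{distortion} later determined the exact distortion of its model of $SO(3)$, confirming the value $C_0=2$ that enters $K$.

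Exact roadmap methods \cite{canny} need no gap, but they rely on algebraic elimination and take time of high degree in $n$. Bitmap methods such as Kavraki's \cite{kavraki} are insensitive to $n$ but fill the whole grid. Livnat et al.~\cite{livnat} guide a probabilistically complete planner by a subdivision of the contact set. They note a bound of $O(\delta^{-5})$ boxes that depends on the measure of that set. We know of no earlier bound below $\delta^{-6}$ for the Delta robot that is uniform over obstacle sets.

Several ingredients are borrowed. Growing obstacles is classical \cite{lpw}, and planners that lose an arbitrarily small part of a safety margin appear in kinodynamic planning \cite{dxcr}. Stopping a subdivision at cells with simple free parts is the idea behind the star-shaped tests of Varadhan and Manocha \cite{vm} and of Delanoue et al.~\cite{djc}, and behind the gradient test of Plantinga and Vegter \cite{pv}. Our label \tame\ belongs to this family. What we add is a version with a worst-case bound. Lemma~\ref{lem:two} uses the double counting of Erd\H{o}s for unit distances \cite{erdos}, whose discretized form was studied by Oberlin and Oberlin \cite{oo}.

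\subsection{Overview of Paper}

\emph{Notation: $\oplus$ is the Minkowski sum, $\DD(x,r)$ is a closed planar disc, and $\DD(r)=\DD(0,r)$. From Sect.~\ref{sec:pred} on, the constants in upper bounds are absolute.}

Sect.~\ref{sec:fund} gives the new Fundamental Theorem. Sect.~\ref{sec:pred} designs the classifier for the Delta robot. Sect.~\ref{sec:size} treats adjacency and complexity, and Sect.~\ref{sec:concl} concludes. The proofs are in five appendices: App.~\ref{app:fund} for the Fundamental Theorem, App.~\ref{app:correct} for the classifier, App.~\ref{app:count} for the counting theorem, App.~\ref{app:time} for the running time, and App.~\ref{app:lower} for the lower bounds.

\section{A Fundamental Theorem for Every Gap}\label{sec:fund}

\subsection{Spaces and Axioms}

Let $(X,d_X)$ be the space of configurations that the robot may use, for instance those in a given box $B_0$. Put $Y_c=\{\gamma\in X:\Cl(\gamma)>c\}$, so that $Y_0$ is the free space. Let $d_H(\gamma,\gamma')$ be the Hausdorff distance between the two footprints. Then $|\Cl(\gamma)-\Cl(\gamma')|\le d_H(\gamma,\gamma')$.

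An atlas represents configurations by points of a Euclidean space $W$. We identify a box $B\subseteq W$ with the configurations it represents. Its width is $w(B)$, and $\sigma B$ is its dilation about its center. We use these parts of the axioms of \cite{zcy}.

\begin{enumerate}
\item[(A0)] The classifier is soft. In particular, a box labeled \free\ lies in $Y_0$, and a box labeled \stuck\ misses the closure of $Y_0$.
\item[(A1)] Expansion is dyadic and creates at most $D_0$ children, each of diameter at most $D_0$ times its width. Subdivision down to any positive width then terminates \cite[Theorem~2]{sss2}.
\item[(A2)] $d_H\le L_0\,d_X$.
\item[(A3)] $d_X$ is at most $C_0$ times the distance in $W$.
\end{enumerate}

The classifier is \textbf{$\sigma$-effective}; we need only that it labels $B$ \free\ whenever $\sigma B\subseteq Y_0$. All of this is assumed for every polyhedral obstacle set, with constants that do not depend on that set. Axiom (A4) asks each box to have a full-dimensional translational factor, which excludes arms on a fixed base. We do not use it.

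\subsection{Zoned Subdivisions}

\begin{definition}
A \textbf{zoned subdivision} is a finite family of closed subsets of $X$, called \textbf{cells}, that together contain $\alpha$, $\beta$ and every configuration reachable from $\alpha$. Each cell is labeled \stuck\ or \tame, a graph $G$ is given on the tame cells, and the following hold.
\begin{enumerate}
\item[(Z1)] A stuck cell is disjoint from $Y_b$.
\item[(Z2)] A tame cell $C$ has a \textbf{zone} $Z(C)$ with $C\cap Y_b\subseteq Z(C)\subseteq Y_a$. We can test membership in $Z(C)$, and join any two of its configurations by a path in $Y_a$.
\item[(Z3)] Tame cells that intersect are adjacent in $G$. For each edge of $G$ we know a configuration in both zones.
\end{enumerate}
\end{definition}

A tame cell may contain collisions, and the paths in (Z2) may leave it.

\begin{lemma}\label{lem:zoned}
Choose cells $C_\alpha\ni\alpha$ and $C_\beta\ni\beta$ of a zoned subdivision. If both are tame, $\alpha\in Z(C_\alpha)$, $\beta\in Z(C_\beta)$, and they are connected in $G$, then we can construct a path from $\alpha$ to $\beta$ in $Y_a$. Otherwise there is no such path in $Y_b$.
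\end{lemma}

\begin{theorem}[Fundamental Theorem]\label{thm:fund}
Assume (A0)--(A3) and $\sigma$-effectivity, for all polyhedral obstacle sets. Let $0\le a<b$, and let $Q$ be a rational convex polytope with $\Ball(a)\subseteq Q\subseteq\Ball(\frac{a+b}2)$. Subdividing for the obstacle set $\Omega\oplus Q$, down to width
\[ w^*=\frac{b-a}{2L_0C_0D_0\sigma}, \]
gives an $(a,b)$-exact planner for $\Omega$. Hence every $K>1$ is attained as a resolution constant, and the returned paths have clearance greater than $\eps$ throughout.
\end{theorem}

The product $L_0C_0D_0\sigma$ now governs only the depth of the subdivision. In this theorem the tame cells are ordinary free boxes. The next section uses the full freedom of (Z2).

\section{A Tame Predicate for the Delta Robot}\label{sec:pred}

Let $T\subset\RR^2\times\{0\}$ be the triangle with vertices $(0,0),(1,0),(0,1)$, translated by $(-\frac14,-\frac14)$. Thus
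\[ \DD(1/4)\subseteq T\subseteq\DD(1). \]
A configuration is a rigid motion $\gamma x=\gamma(0)+R_\gamma x$, with footprint $\gamma T$. We call $\gamma(0)$ its \textbf{reference point}, and the third column of $R_\gamma$ its \textbf{normal}. With the operator norm, put
\[ \rho(\gamma,\gamma')=|\gamma(0)-\gamma'(0)|+\|R_\gamma-R_{\gamma'}\|. \]
Then $|\gamma x-\gamma'x|\le\max\{1,|x|\}\,\rho(\gamma,\gamma')$. Write $d(x)=\dist(x,\Omega)$. Let $w_0=2^{-13}$, and let $\eta$ be the largest power of two that is at most $w_0\delta$.

\subsection{Planar Charts}

Let $\Rot(\theta)$ be the rotation about the third axis by the angle $2\arctan(\theta/2)$. It is a rational, $1$-Lipschitz function of $\theta$.

Map the grid $\frac\eta8\ZZ^2\cap\DD(2)$ to the unit sphere by inverse stereographic projection from each pole. This gives a set $\mathcal N$ of $O(\eta^{-2})$ rational unit vectors. Every unit vector is within $\eta/2$ of $\mathcal N$, and a cap of radius $O(\eta)$ holds $O(1)$ of them. For each $\nu\in\mathcal N$ fix $O(1)$ rational rotations $R$ with third column $\nu$, called \textbf{frames}, such that every rotation with third column $\nu$ equals some $R\,\Rot(\theta)$ with $|\theta|\le w_0$.

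Fix an index $i$ that maximizes $|\nu_i|$. An \textbf{anchor} for $\nu$ is a point of $[-L-1,L+1]^3$ whose $i$-th coordinate lies in $\eta\ZZ$ and whose other coordinates lie in $\frac{w_0}4\ZZ$. There are only $O(L^3/\eta)$ anchors altogether.

A \textbf{chart} consists of a frame $R$ and an anchor $z$ for the same $\nu$. There are $O(L^3\eta^{-3})$ charts. The plane $\Pi$ of the chart passes through $z$ with normal $\nu$. Its \textbf{placements} are the configurations
\[ x\mapsto z+R\bigl((t_1,t_2,0)+\Rot(\theta)x\bigr),\qquad (t_1,t_2,\theta)\in[-w_0,w_0]^3 . \]

\begin{lemma}\label{lem:cover}
Every configuration with reference point in $[-L,L]^3$ is within $\rho$-distance $\eta$ of a placement of some chart.
\end{lemma}

In each chart we grow an octree on $[-w_0,w_0]^3$. A box $B$ of half-width $w\ge\eta$ has \textbf{size} $s=4w$, so $4\eta\le s\le2^{-11}$. Let $g_B$ be its central placement. Its \textbf{cell} is the set of configurations within distance $\eta$ of a placement in $B$. Every $\gamma$ in the cell satisfies $\rho(\gamma,g_B)\le(\sqrt2+1)w+\eta\le s$.

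\subsection{Visible Samples}

We replace $\Omega$, in each chart, by a small planar point set.

\begin{enumerate}
\item Let $\Gamma$ be the set of points of $\eta\ZZ^3$ within $\eta$ of $\Omega$. \textbf{Mark} each point of $\eta\ZZ^3\cap[-L-3,L+3]^3$ that is within $a+20\eta$ of $\Gamma$.
\item For each anchor $z$ and each $u\in\eta\ZZ^3$ on the boundary of $[-2,2]^3$, scan the points $z+tu$ for $t=0,\frac\eta4,\frac{2\eta}4,\dots,1$. The first one whose nearest grid point is marked, if there is one, is the \textbf{hit} of $(z,u)$.
\item For a chart with anchor $z$ and plane $\Pi$, take the hits of all $(z,u)$ with $\dist(z+u,\Pi)\le\eta$. Their orthogonal projections onto $\Pi$ form the \textbf{sample} $P$.
\end{enumerate}

\begin{lemma}\label{lem:sample}
The sample has $O(1/\eta)$ points, and:\\
(i) $d(p)\le a+23\eta$ for every $p\in P$;\\
(ii) if $S\subseteq\Pi$ is convex, $z\in S\subseteq\DD(z,2)$ and $\dist(S,P)>\eta$, then $d>a+16\eta$ on $S$.
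\end{lemma}

\subsection{The Classifier}

To classify a box $B$ of size $s$, identify $\Pi$ with $\RR^2$ through $g_B$. The footprint of $g_B$ becomes $T$, and $|z|\le\sqrt2w_0<1/8$. For an edge $e$ of $T$ put
\[ Q_e=\conv(\{z\}\cup e)\oplus[-400s,400s]^2 . \]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Classify}$(B)$\\
1. If $P$ meets $(1-4s)T$, return \stuck.\\
2. If $P$ misses $Q_e$ for some edge $e$, return \tame.\\
3. If $s=4\eta$, return \stuck.\\
4. Return \mixed.
\end{minipage}}
\end{center}

A mixed box is split into eight children. For a tame box, let $v$ be the vertex opposite the edge found in Step~2. The \textbf{hub} of $B$ is the configuration $h_B:x\mapsto g_B(x-20sv)$. The zone of $B$ is $Z(B)=N(B)\cap Y_a$, where
\[ N(B)=\{\gamma:\ \rho(\gamma,g_B)\le22s,\ \text{and }\dist(\gamma x,\Pi)\le6\eta\text{ for all }x\in\DD(2)\}. \]
The cell of $B$ is contained in $N(B)$.

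\begin{lemma}\label{lem:stuck}
The cell of a stuck box is disjoint from $Y_b$.
\end{lemma}

\begin{lemma}\label{lem:tame}
If $B$ is tame, then $h_B\in Z(B)$. Any two configurations of $Z(B)$ are joined in $Y_a$ by an explicit path with at most six pieces. Each piece combines a uniform translation with a uniform rotation about the reference point.
\end{lemma}

\section{The Subdivision: Adjacency and Size}\label{sec:size}

\subsection{Adjacency}

Two tame boxes, in the same chart or not, are \textbf{adjacent} in $G$ if the hub of one lies in the set $N(\cdot)$ of the other. By Lemma~\ref{lem:tame}, that hub lies in both zones. Thus we never need to decide whether two cells share a free configuration.

\begin{lemma}\label{lem:adj}
Tame boxes whose cells intersect are adjacent.
\end{lemma}

\subsection{Jammed Placements}

Let $P\subset\RR^2$ be a finite set, and consider the orientation-preserving rigid motions $g$ of the plane with $|g(0)|\le1$. Call $g$ \textbf{$r$-free} if no $p\in P$ satisfies $\DD(p,r)\subseteq gT$. Call it \textbf{$r$-jammed} if, in addition, each of the three edges of $gT$ is at distance at most $r$ from $P$. Put
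\[ \Phi(r)=r^{-3/2}\log^{1/2}(2+1/r). \]

\begin{theorem}[Counting Theorem]\label{thm:count}
For every $P$ and $0<r\le5$, the $r$-jammed placements can be covered by $O(\Phi(r))$ balls of $\rho$-radius $r$. The constant does not depend on $P$.
\end{theorem}

The center of a mixed box of size $s$ is $O(s)$-jammed. Summing over sizes and charts leads to our main result.

\begin{theorem}[Delta Robot Planner]\label{thm:delta}
The planner above is $(a,b)$-exact for the Delta Robot in a Room. With $\delta=b-a$, it creates
\[ O\bigl(L^3\delta^{-9/2}\log^{1/2}(2/\delta)\bigr) \]
boxes and performs
\[ O\bigl(nL^2\delta^{-2}+L^3\delta^{-9/2}\log^{5/2}(2/\delta)\bigr) \]
operations ($+,-,\times,\div$, comparison and rounding) on rational numbers.
\end{theorem}

The first term is only the cost of rasterizing the input. The bounds depend on $a$ and $b$ only through $\delta$. So they also hold for the fat robot $T\oplus\Ball(r)$: add $r$ to both thresholds.

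\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For all small $\eps>0$, each of the following occurs for the Delta robot in a room with $L\le4$ and $n=O(1/\eps)$.\\
(i) The SSS algorithm of \cite{zcy}, run on the whole room at resolution $\eps$, creates $\Omega(\eps^{-6})$ boxes. This holds for every search strategy and every instantiation with (A0)--(A3) and an effective classifier.\\
(ii) The free space has $\Omega(\eps^{-4})$ components that each contain a configuration of clearance at least $\eps$.
\end{theorem}

On the instance in (i), our planner takes $O(\eps^{-9/2}\log^{5/2}(1/\eps))$ operations for any fixed $K>1$. By (ii), a zoned subdivision of the whole room with $a=0$ and $b=\eps/2$ may need $\Omega(\delta^{-4})$ cells, since each zone lies in one component.

\section{Conclusion}\label{sec:concl}

\noindent\textbf{Limitations.}
The planner has not been implemented. Its constants were chosen to keep the proofs short and are very large, so the gain is asymptotic. We count arithmetic operations, not bit operations. Theorem~\ref{thm:lower}(ii) bounds the size of a structure that records all components. It is not a lower bound on the time for one query.

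\smallskip
\noindent\textbf{Extensions and Open Problems.}
(1) The optimal exponent for the size of a zoned subdivision lies between $4$ and $9/2$. We bound each plane separately, although all planes cut the same obstacle set. Averaging over planes may give more.
(2) Is there a counting theorem for solid polyhedral robots? There an obstacle can touch a nonsmooth part of the robot anywhere along an edge, and our argument does not apply.

\appendix

\section{Appendix: Proof of the Fundamental Theorem}\label{app:fund}

\begin{proof}[of Lemma~\ref{lem:zoned}]
In the first case, follow a path of $G$ from $C_\alpha$ to $C_\beta$. By (Z3), consecutive zones share a known configuration. Join $\alpha$, these configurations and $\beta$ by the paths of (Z2).

Conversely, let $\pi:[0,1]\to Y_b$ join $\alpha$ to $\beta$. By (Z1), every cell that it meets is tame. By (Z2), $\alpha\in Z(C_\alpha)$ and $\beta\in Z(C_\beta)$. For each component of $G$, form the union of its cells. These finitely many unions are closed, and they are disjoint by (Z3). They cover the connected set $\pi([0,1])$, so only one of them meets it. Hence $C_\alpha$ and $C_\beta$ are connected in $G$.\qed
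\end{proof}

\begin{proof}[of Theorem~\ref{thm:fund}]
Put $m=(a+b)/2$ and $\Omega'=\Omega\oplus Q$, a polyhedral set. Its free space $Y'$ satisfies $Y_m\subseteq Y'\subseteq Y_a$. Run the classifier for $\Omega'$, and expand every \mixed\ box of width at least $w^*$. The leaves are our cells. Call a \free\ leaf tame and take it as its own zone. Call every other leaf stuck. Join two tame leaves when they intersect in $X$.

A \free\ box lies in $Y'\subseteq Y_a$ and is convex in $W$, which gives (Z2). Any common point of two tame leaves serves for (Z3).

For (Z1), let a leaf $B$ contain some $\gamma\in Y_b$. Since $\gamma\in Y'$, the classifier did not answer \stuck. Suppose it answered \mixed, so that $w(B)<w^*$. By (A1)--(A3), every configuration $\gamma'$ in $\sigma B$ satisfies
\[ d_H(\gamma,\gamma')\le L_0C_0D_0\sigma\,w(B)<(b-a)/2 . \]
Hence $\sigma B\subseteq Y_m\subseteq Y'$. By effectivity the answer was \free, a contradiction. Lemma~\ref{lem:zoned} now applies. For the last assertion take $a=\eps$ and a rational $b\in(\eps,K\eps]$.\qed
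\end{proof}

\section{Appendix: Correctness of the Classifier}\label{app:correct}

\subsection{Charts and Samples}

\begin{proof}[of Lemma~\ref{lem:cover}]
Choose $\nu\in\mathcal N$ within $\eta/2$ of the normal of $\gamma$. The smallest rotation taking that normal to $\nu$ moves each unit vector by at most $\eta/2$. So $\|R_\gamma-R\,\Rot(\theta)\|\le\eta/2$ for a frame $R$ of $\nu$ and some $|\theta|\le w_0$.

Let $y=\gamma(0)$, and say the index fixed for $\nu$ is $3$. Round $y_1,y_2$ to $\frac{w_0}4\ZZ$. Change the third coordinate by at most $w_0/4$ to return to the plane through $y$ with normal $\nu$, and then round it to $\eta\ZZ$. The result is an anchor $z$ with $|z-y|\le w_0$ whose plane $\Pi$ is within $\eta/2$ of $y$. The placement with parameter $\theta$ whose reference point is the projection of $y$ onto $\Pi$ is as required.\qed
\end{proof}

The smallest rotation between two non-opposite unit vectors is a rational function of them, so this construction is rational.

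\begin{proof}[of Lemma~\ref{lem:sample}]
The directions used satisfy $|\langle u,\nu\rangle|\le\eta$. If the face $u_3=2$ contains one, then $2|\nu_3|\le\eta+2|\nu_1|+2|\nu_2|$, so $\max\{|\nu_1|,|\nu_2|\}\ge1/4$. Each grid row of that face in the corresponding direction then contains $O(1)$ solutions. The other faces are alike. So there are $O(1/\eta)$ directions, and they can be listed in that time.

(i) A marked point has $d\le a+21\eta$. A hit is within $\eta$ of a marked point, and a hit used for $P$ is within $\eta$ of $\Pi$.

(ii) Suppose $x\in S$ has $d(x)\le a+16\eta$. Write $x=z+tu^*$, where $0\le t\le1$, $u^*$ is on the boundary of $[-2,2]^3$, and $z+u^*\in\Pi$. Let $u$ be a grid point on the same face with $|u-u^*|\le\eta$. This direction is used for $P$.

Round $t$ down to a multiple $t'$ of $\eta/4$. As $|u|<4$, the point $z+t'u$ is within $2\eta$ of $x$. Its nearest grid point has $d\le a+19\eta$ and is therefore marked. So $(z,u)$ has a hit $z+t''u$ with $t''\le t$. The projection of this hit is within $\eta$ of $z+t''u^*$, which lies in $S$ by convexity. This contradicts $\dist(S,P)>\eta$.\qed
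\end{proof}

\subsection{Stuck and Tame Boxes}

We identify $\Pi$ with $\RR^2$ through $g_B$. Recall the cancellation law for nonempty compact convex sets, which follows by comparing support functions: $A\oplus C\subseteq A'\oplus C$ implies $A\subseteq A'$. Since $T=(1-4s)T\oplus4sT$ and $\DD(s)\subseteq4sT\subseteq\DD(4s)$,
\begin{equation}\label{eq:inner}
\DD(p,4s)\subseteq T\ \Longrightarrow\ p\in(1-4s)T\ \Longrightarrow\ \DD(p,s)\subseteq T .
\end{equation}

If the vertex $v$ is opposite the edge $e$, and $\tau\ge0$, then
\begin{equation}\label{eq:slide}
(T-\tau v)\oplus\DD(\tau/4)\ \subseteq\ T\cup\bigl(e\oplus\DD(2\tau)\bigr).
\end{equation}
Indeed, a point on the left is $x+\tau(y-v)$ with $x\in T$ and $y\in\DD(1/4)\subseteq T$. The segment from $x$ to this point has length at most $2\tau$ and stays in the wedge of $T$ at $v$. It can leave $T$ only through $e$.

\begin{proof}[of Lemma~\ref{lem:stuck}]
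Let $\gamma$ be in the cell of $B$.

Suppose Step~1 applies to $p\in P$. The projection $T'$ of $\gamma T$ onto $\Pi$ satisfies $T\subseteq T'\oplus\DD(s)$. By \eqref{eq:inner} and cancellation, $p\in T'$. All of $\gamma T$ is within $\eta$ of $\Pi$, so $\Cl(\gamma)\le d(p)+\eta\le a+24\eta\le b$.

Suppose Step~3 applies. Some $p\in P$ lies in a set $Q_e$, hence within $400\sqrt2\,s<566s$ of $T$, and within $567s=2268\eta$ of $\gamma T$. So $\Cl(\gamma)\le a+2291\eta\le b$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tame}]
Let $P$ miss $Q_e$, and let $v$ be opposite $e$. Consider the three convex sets
\[ E=\conv(\{z\}\cup e)\oplus\DD(399s),\qquad S_\tau=(T-\tau v)\oplus\DD(\tau/4-5s)\quad(\tau=20s,\ 140s). \]
Each contains $z$, because $|z|+140s<1/4$, and each lies in $\DD(z,2)$.

Each is at distance more than $s$ from $P$. For $E$ this holds because $E\oplus\DD(s)\subseteq Q_e$. Suppose $p\in P$ were within $s$ of $S_\tau$. By \eqref{eq:slide}, $\DD(p,4s)\subseteq T\cup(e\oplus\DD(280s))$. But $\dist(p,e)>400s$, so $\DD(p,4s)\subseteq T$. By \eqref{eq:inner}, Step~1 would then have applied. Lemma~\ref{lem:sample}(ii) now gives
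\begin{equation}\label{eq:safe}
d>a+16\eta\quad\text{on } E\cup S_{20s}\cup S_{140s}.
\end{equation}
The hub lies in $N(B)$ and has footprint $S_{20s}$, so $h_B\in Z(B)$.

For a configuration $\gamma$, write $\gamma_\tau x=\gamma(x-\tau v)$. We join each $\gamma\in Z(B)$ to $g^*=(g_B)_{140s}$ in three pieces.

\emph{Slide.} Follow $\gamma_\tau$ for $0\le\tau\le140s$. By \eqref{eq:slide}, the robot stays in $\gamma T\cup\gamma(e\oplus\DD(280s))$. On $\gamma T$ we have $d>a$, since $\gamma\in Y_a$. Let $x\in e\oplus\DD(280s)\subseteq\DD(2)$. Then $\gamma x$ is within $6\eta$ of $\Pi$. Its projection is within $44s$ of $x$, and hence lies in $E$. So $d(\gamma x)>a$ by \eqref{eq:safe}. The slide ends at a configuration $\gamma^*$ with $\rho(\gamma^*,g^*)\le22s(1+140s)\le24s$.

\emph{Flatten.} Let $\psi$ be the angle between $\nu$ and the normal of $\gamma$. We have $\psi<\pi/3$ because $\rho(\gamma,g_B)<1$. We have $\sin\psi\le3\eta$ because $\gamma(\DD(2))$ is within $6\eta$ of $\Pi$. Thus $\psi\le4\eta$. Move the reference point of $\gamma^*$ straight onto $\Pi$, a distance of at most $6\eta$, while turning the normal to $\nu$ by the smallest rotation. This motion stays within $\rho$-distance $10\eta\le3s$ of $\gamma^*$. So the robot stays within $16\eta$ of $\Pi$.

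\emph{Align.} Move inside $\Pi$ to $g^*$, translating along a segment and turning through the smaller angle. The distance to $g^*$ does not increase.

During the last two pieces the distance to $g^*$ is at most $27s$. Hence the projection of the robot lies in $(T-140sv)\oplus\DD(30s)=S_{140s}$. By \eqref{eq:safe}, the clearance exceeds $a$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:adj}]
Let the cells of $B$ and $B'$ share a configuration, and let their sizes be $s\ge s'$. Then $\rho(h_{B'},g_B)\le20s'+s'+s\le22s$. There are also placements $g\in B$ and $g'\in B'$ with $\rho(g,g')\le2\eta$. The configurations $h_{B'}$ and $g'$ have the same plane, and their reference points are at most $21s'<1$ apart. So $h_{B'}(\DD(2))\subseteq g'(\DD(3))$. Every point of this disc is within $6\eta$ of the plane of $g$. Hence $h_{B'}\in N(B)$.\qed
\end{proof}

\section{Appendix: Proof of the Counting Theorem}\label{app:count}

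All radii in this appendix are $O(1)$. An $r$-free placement is $r'$-free for every $r'\ge r$. For any fixed $x\in T$, the distance $\rho(g,g')$ is comparable to $|gx-g'x|$ plus the difference of the rotation angles. Twice we will use the geometric sum
\begin{equation}\label{eq:sum}
\sum_{\lambda=r,2r,4r,\dots}\frac\lambda r\,\Phi(\lambda)=O(\Phi(r)).
\end{equation}

\subsection{Contacts at Vertices}

For a vertex $v$, let $K_v(r)$ be the set of points $gv$ such that $g$ is $r$-free and $\dist(gv,P)\le r$. The first lemma says that this set is no larger than a curve.

\begin{lemma}[One Vertex]\label{lem:one}
The part of $K_v(r)$ in any disc of radius $\lambda\ge r$ can be covered by $O(\lambda/r)$ discs of radius $r$.
\end{lemma}

\begin{proof}
Split the rotation angles into $O(1)$ classes such that, in each class, the vector $g(0)-gv$ is within $1/8$ of a fixed vector $u$ with $1/4\le|u|\le1$. Since $\DD(1/4)\subseteq T$, convexity gives $\DD(gv+tu,t/8)\subseteq gT$ for $0\le t\le1$.

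Take two points $gv,g'v$ of $K_v(r)$ from one class that lie in a strip of width $r$ parallel to $u$. Name them so that $g'v=gv+tu+y$ with $t\ge0$ and $|y|\le r$. Some $p\in P$ is within $2r$ of $gv+tu$. If $24r\le t\le1$, then $\DD(p,r)\subseteq gT$, which is impossible. So $t<24r$ or $t>1$.

As $K_v(r)\subseteq\DD(2)$, the points of one class in one strip are covered by $O(1)$ discs of radius $r$. A disc of radius $\lambda$ is covered by $O(\lambda/r)$ strips.\qed
\end{proof}

\begin{lemma}[Two Vertices]\label{lem:two}
Let $v\ne v'$ be vertices. The $r$-free placements with both $gv$ and $gv'$ within $r$ of $P$ can be covered by $O(\Phi(r))$ balls of radius $r$.
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be maximal $r$-separated subsets of $K_v(r)$ and $K_{v'}(r)$. By Lemma~\ref{lem:one}, each has $O(\lambda/r)$ points in any disc of radius $\lambda\ge r$, and $O(1/r)$ points in all. Put $\ell=|v-v'|\ge1$. Call $x\in F$ and $y\in F'$ \emph{partners} if $\bigl||x-y|-\ell\bigr|\le2r$. Each placement in question has its two vertices within $r$ of a pair of partners, and the pair determines it up to $O(r)$. So it suffices to bound the number $I$ of such pairs. Splitting $F$ into $O(1)$ parts, we may assume that it has diameter at most $1/2$.

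Let $x_1,x_2\in F$ be at distance $\Delta\in[r,1/2]$, and take coordinates in which they are $(\pm\Delta/2,0)$. If $(\xi,\zeta)$ is a partner of both, then subtracting and adding the squared distances gives
\[ \xi=O(r/\Delta),\qquad \zeta^2=\ell^2-\Delta^2/4+O(r/\Delta). \]
Since $\ell^2-\Delta^2/4\ge15/16$, the common partners lie in two discs of radius $O(r/\Delta)$. There are therefore $O(1/\Delta)$ of them.

For fixed $x_1$, each dyadic range of $\Delta$ contains $O(\Delta/r)$ points $x_2$ and so contributes $O(1/r)$ triples $(x_1,x_2,y)$. The case $x_2=x_1$ also contributes $O(1/r)$. If $\deg y$ is the number of partners of $y$, we get $\sum_y(\deg y)^2=O(r^{-2}\log(2+1/r))$. By Cauchy--Schwarz, $I^2\le|F'|\sum_y(\deg y)^2=O(\Phi(r)^2)$.\qed
\end{proof}

\subsection{Contacts at Edges}

\begin{lemma}[Vertex and Opposite Edge]\label{lem:ve}
Let the vertex $v$ be opposite the edge $e$. The $r$-free placements with both $gv$ and $ge$ at distance at most $r$ from $P$ can be covered by $O(\Phi(r))$ balls of radius $r$.
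\end{lemma}

\begin{proof}
Use coordinates on $T$ with $v$ at the origin and $e=\{(\ell,u):u_-\le u\le u_+\}$, where $\ell>0$. As $T$ has no obtuse angle, $u_-\le0\le u_+$. For each placement $g$ in question, choose $x=(\ell,u)\in e$ with $\dist(gx,P)\le r$. Either $u\ge0$ and $u_+>0$, or $u\le0$ and $u_-<0$. The two cases are mirror images, so we treat the first. Let $v'=(\ell,u_+)$ and $m(g)=u_+-u=|x-v'|$.

Let $x_\varphi$ be $x$ turned about $v$ toward $v'$ by the angle $\varphi$. For a constant $c_0>0$, the angle at $v$ between $x$ and $v'$ is at least $2c_0m(g)$. Let $0<\varphi\le c_0m(g)$. Then $x_\varphi$ lies in the wedge of $T$ at $v$, at distance at least $\ell\sin\varphi$ from both of its sides. It lies inside the line of $e$ by $\ell(1-\cos\varphi)+u\sin\varphi$. Hence, for a constant $c_1>0$,
\[ \DD\bigl(x_\varphi,\,c_1\varphi(\varphi+u)\bigr)\subseteq T . \]
Now let $g'$ be $r$-free with $|g'v-gv|\le2r$, and let its rotation angle be that of $g$ minus $\varphi$. Then $g'x_\varphi=gx+(g'v-gv)$ is within $3r$ of $P$. Since $g'$ is $r$-free,
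\begin{equation}\label{eq:turn}
\varphi(\varphi+u)<4r/c_1\qquad\text{whenever }0<\varphi\le c_0m(g).
\end{equation}
We distinguish three cases.

\emph{Case 1: $m(g)\ge u_+/2$.} By Lemma~\ref{lem:one}, these placements fall into $O(1/r)$ groups, in each of which $gv$ lies in one disc of radius $r$ and the angle lies in one arc of length $c_0u_+/2$. Apply \eqref{eq:turn} to two members of a group, taking as $g$ the one with the larger angle. Their angles differ by $O(\sqrt r)$. So each group needs $O(r^{-1/2})$ balls, and the total is $O(r^{-3/2})$.

\emph{Case 2: $m(g)\le r$.} Then $gv'$ is within $2r$ of $P$, and Lemma~\ref{lem:two} applies with radius $2r$.

\emph{Case 3: $r<m(g)<u_+/2$.} Now $u>u_+/2$. Fix $\lambda\in\{2r,4r,\dots\}$ and consider the placements with $\lambda/2<m(g)\le\lambda$. Both $gv$ and $gv'$ are within $2\lambda$ of $P$. By Lemma~\ref{lem:two} with radius $2\lambda$, these placements fall into $O(\Phi(\lambda))$ groups of diameter $O(\lambda)$, in each of which the angles lie in an arc of length $c_0\lambda/2$. By Lemma~\ref{lem:one}, each group splits into $O(\lambda/r)$ subgroups in which $gv$ lies in one disc of radius $r$. By \eqref{eq:turn} and $u>u_+/2$, the angles in a subgroup differ by $O(r)$. So $O((\lambda/r)\Phi(\lambda))$ balls suffice. Summing by \eqref{eq:sum} finishes the proof.\qed
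\end{proof}

\begin{proof}[of Theorem~\ref{thm:count}]
For an $r$-jammed $g$, let $\mu(g)\le r+2$ be the least distance from a vertex of $gT$ to $P$. Lemma~\ref{lem:ve} with radius $12r$ handles the placements with $\mu(g)\le12r$.

Fix $\lambda\in\{24r,48r,\dots\}$ and consider those with $\lambda/2<\mu(g)\le\lambda$. Each has a vertex and the opposite edge at distance at most $\lambda$ from $P$. By Lemma~\ref{lem:ve}, they fall into $O(\Phi(\lambda))$ groups of diameter at most $\lambda/12$. We claim that two members $g,g'$ of a group whose angles differ by at most $r$ satisfy $\rho(g,g')=O(r)$.

Let $e$ be an edge with outer unit normal $n_e$. Choose $x\in e$ with $\dist(gx,P)\le r$. Its distance from the ends of $e$ is at least $\lambda/2-r\ge\lambda/4$. The angles of $T$ are $45^\circ$ or $90^\circ$, so $x$ lies at least $\lambda/6$ inside the lines of the other two edges. The point $x'=g'^{-1}gx$ is within $\lambda/12$ of $x$, so it lies at least $\lambda/12\ge2r$ inside those lines.

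Because $g'$ is $r$-free and $g'x'$ is within $r$ of $P$, the disc $\DD(x',2r)$ is not contained in $T$. It must cross the line of $e$ or lie beyond it, so $\langle x'-x,n_e\rangle>-2r$. The vector $x'-x$ is within $r$ of $y=R_{g'}^{-1}(g(0)-g'(0))$, which does not depend on $e$. Thus $\langle y,n_e\rangle>-3r$ for all three edges. The three normals positively span the plane, so $|y|=O(r)$. This proves the claim.

The angles in a group range over an arc of length $O(\lambda)$, so the group is covered by $O(\lambda/r)$ balls of radius $r$. Summing as in \eqref{eq:sum} gives $O(\Phi(r))$.\qed
\end{proof}

\section{Appendix: Analysis of the Delta Robot Planner}\label{app:time}

\begin{proof}[of Theorem~\ref{thm:delta}]
\emph{Correctness.} Take $X=SE(3)$, and take as cells those of the leaves of all charts. Step~3 makes every tree finite. A free path from $\alpha$ cannot leave the room, so the cells cover it by Lemma~\ref{lem:cover}. Lemmas~\ref{lem:stuck}, \ref{lem:tame} and~\ref{lem:adj} give (Z1)--(Z3), and Lemma~\ref{lem:zoned} applies.

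\emph{Size.} Let $B$ be a mixed box of size $s$. By \eqref{eq:inner}, $g_B$ is $4s$-free for the sample $P$. For each edge $e$, some $p\in P$ is within $566s$ of a point $x=(1-t)x_e+tz$ with $x_e\in e$ and $0\le t\le1$. As $\DD(z,1/8)\subseteq T$, we have $\DD(x,t/8)\subseteq T$. Since $\DD(p,4s)\not\subseteq T$, it follows that $t/8<570s$. Therefore $\dist(p,e)\le2t+566s<10^4s$.

So, with the origin of $\Pi$ at $z$, the placement $g_B$ is $10^4s$-jammed, and $10^4s<5$. The centers of the boxes of size $s$ are separated by a constant times $s$. By Theorem~\ref{thm:count}, a chart has $O(\Phi(s))$ mixed boxes of that size. Summing over $s\ge4\eta$ gives $O(\Phi(\eta))$ boxes per chart and $O(L^3\eta^{-3}\Phi(\eta))$ in all.

\emph{Samples.} For each input triangle, take a plane containing it and the coordinate axis closest to the normal of that plane. Each of the $O(L^2\eta^{-2})$ grid lines parallel to this axis has $O(1)$ grid points within $\eta$ of the plane. Testing their squared distances to the triangle finds $\Gamma$ in $O(nL^2\eta^{-2})$ operations overall. The squared distances from all grid points to $\Gamma$ can be computed in time linear in the size of the grid \cite{edt}, which is $O(L^3\eta^{-3})$. There are $O(L^3/\eta)$ anchors, each with $O(\eta^{-2})$ directions of $O(1/\eta)$ steps. So all hits, and then all samples, cost $O(L^3\eta^{-4})$.

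\emph{Classification.} If $z\in P$, the root of the chart is stuck. Otherwise sort $P$ by angle around $z$. Build a balanced tree on this order, storing the convex hull of the points below each node. This takes $O(\eta^{-1}\log^2(1/\eta))$ operations per chart.

The polygons $(1-4s)T$ and $Q_e$ are convex, have $O(1)$ vertices, and contain $z$ in their interiors. Each is thus a union of $O(1)$ triangles with apex $z$, and each triangle is an angular range cut by a half-plane. The range is represented by $O(\log(1/\eta))$ nodes. A binary search on each hull tells whether it meets the half-plane. So one classification costs $O(\log^2(1/\eta))$.

\emph{Adjacency.} Given a hub $h$, we find all tame $B$ with $h\in N(B)$. As in the flattening step, the normal $\nu$ of the chart of $B$ is within $4\eta$ of the normal of $h$. This leaves $O(1)$ frames. The anchor satisfies $|z-h(0)|\le1$ and $|\langle z-h(0),\nu\rangle|\le6\eta$. The first condition leaves $O(1)$ values for its two coarse coordinates. Since $|\nu_i|\ge1/\sqrt3$, the second then leaves $O(1)$ values for the fine coordinate. In each of these $O(1)$ charts, $O(1)$ boxes of each size $s$ satisfy $\rho(h,g_B)\le22s$. We look each one up by descending the octree. The cost is $O(\log^2(1/\eta))$ per hub.

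Membership in $N(B)$ is decided by squaring. Indeed $\|R-R'\|^2=3-\mathrm{tr}(R^{\mathsf T}R')$ for rotations, and the second condition in the definition of $N(B)$ reads $|\langle\gamma(0)-z,\nu\rangle|+2\sin\psi\le6\eta$, where $\cos\psi$ is rational.

\emph{The query.} The proof of Lemma~\ref{lem:cover} locates cells containing $\alpha$ and $\beta$. Testing $\alpha,\beta\in Y_a$ takes $O(n)$ evaluations of the squared distance between two triangles, which is piecewise rational. Searching $G$ and writing the path take time linear in the size of $G$. Adding these costs, with $\eta=\Theta(\delta)$, gives the stated bound.\qed
\end{proof}

\section{Appendix: Proof of the Lower Bounds}\label{app:lower}

Here points have coordinates $(x_1,x_2,x_3)$, the third axis is vertical, and $j$ ranges over the integers with $|10j\eps|\le1/10$.

\begin{proof}[of Theorem~\ref{thm:lower}(i)]
Divide the room $[-4,4]^3$ by the wall $x_1=0$. Add cubes of side $\eps$ centered at the points $(2,10j\eps,0)$. Let $\alpha$ and $\beta$ have reference points $(\pm2,2,2)$. Both have clearance at least $1$, and no path joins them.

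The algorithm of \cite[App.~B]{zcy} first expands the boxes of $\alpha$ and $\beta$ until they are \free. For small $\eps$ this succeeds, by the estimate in App.~\ref{app:fund}. It then answers \nopath\ only when its queue is empty. At that time every leaf that meets the boundary of $Y_0$ has width less than $\eps$, because by (A0) it is neither \free\ nor \stuck. By (A1) and (A3), such a leaf has diameter $O(\eps)$ in $SE(3)$, with a constant depending on $C_0$ and $D_0$.

Consider a configuration with reference point $(2,0,0)$ and normal along the second axis. It has a neighborhood $U$, independent of $\eps$, on which the robot stays away from the walls, its normal satisfies $|\nu_2|>1/2$, and it meets the line of cube centers at a point with $|x_2|<1/20$. Translate any $\gamma\in U$ along the second axis by at most $10\eps$. At one moment the robot contains the center of a cube. At another, its plane passes midway between two centers, at distance at least $5\eps/2$ from every center, and it is free.

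So every $\gamma\in U$ is within $10\eps$ of the boundary of $Y_0$. The $10\eps$-neighborhoods of the leaves that meet this boundary cover $U$, and each has volume $O(\eps^6)$. Hence there are $\Omega(\eps^{-6})$ of them.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(ii)]
In the room $[-2,2]^3$, add a floor $x_3=0$ and a ceiling $x_3=H$, where $H=\sqrt2+2\eps$.\footnote{For rational data, round $H$ up by less than $\eps/2$. The estimates below allow this.} Draw a grid of mesh $20\eps$ in the square $|x_1|,|x_2|\le1/50$. Along its lines, erect fences of height $4\eps$ on the floor and hang the same fences from the ceiling. Each grid square thus gives a floor \emph{cup} and a ceiling cup, both closed boxes of height $4\eps$. Finally add the point obstacles $q_j=(1/4,10j\eps,H/2)$. This uses $O(1/\eps)$ triangles.

\emph{Locking the hypotenuse.} Choose a floor cup and a ceiling cup whose vertical axes are at most $\sqrt\eps/2$ apart. There are $\Theta(\eps^{-3})$ choices. Let $V$ be the set of free configurations with the vertex $\mathcal A$ in the first cup and $\mathcal B$ in the second. It is closed in $Y_0$. On $V$, the hypotenuse $\mathcal{AB}$ has horizontal extent at most $\sqrt\eps$, and so vertical extent at least $\sqrt2-\eps$. Hence $\mathcal A$ and $\mathcal B$ are less than $4\eps$ from the floor and the ceiling. Since they touch no obstacle, they are interior to their cups. So $V$ is also open in $Y_0$, and different choices give disjoint sets $V$.

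\emph{Locking the rotation about it.} Let $V_j$ consist of the configurations in $V$ whose footprint meets the segment $q_jq_{j+1}$. It is closed in $V$. A meeting point is not an end of the segment, because the configuration is free, and it is not on $\mathcal{AB}$. It is within $1/3$ of the midpoint $M$ of $\mathcal{AB}$, while the legs are at distance $1/2$ from $M$. So it lies in the relative interior of the triangle.

The plane of the robot contains the nearly vertical direction $\mathcal{AB}$. It also contains the vector from $M$ to the meeting point, whose first coordinate is at least $0.23$ and whose second is at most $0.12$ in absolute value. Hence its normal has $|\nu_2|>1/2$, and the crossing is transversal. Therefore the sets $V_j$ are open in $V$ and pairwise disjoint. Each is a union of components of $Y_0$.

\emph{Clearance.} Put $\mathcal A$ and $\mathcal B$ on the axes of their cups, with $M$ at height $H/2$. Turn the robot about $\mathcal{AB}$ until it contains the midpoint of $q_jq_{j+1}$. This is possible because it contains a half-disc of radius $1/2$ about $M$. It is now at distance at least $5\eps/2$ from every point obstacle, and at least $\eps$ from the floor, the ceiling and the walls.

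Both edges at $\mathcal A$ rise at an angle of at least $45^\circ-o(1)$. So the part of the robot below height $5\eps$ is within $5\eps$ of the axis of the floor cup, whereas the fences are at least $10\eps$ from that axis. The rest of the robot is at least $\eps$ above these fences. The same holds at the ceiling. Thus each $V_j$ contains a configuration of clearance at least $\eps$. There are $\Theta(\eps^{-3})\cdot\Theta(\eps^{-1})$ such sets.\qed
\end{proof}

\end{document}
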